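# Compiling Combinatorial Bandit Games: Near-Minimax Regret in Sublinear Time per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial bandit game, the learner repeatedly picks a solution from a set $\mathcal S\subseteq\{0,1\}^d$ and observes only its total loss. We study games in which $\mathcal S$ has been compiled into a smooth deterministic Decomposable Negation Normal Form (`dDNNF`) circuit $C$. We give a strategy whose regret is $\tilde{\mathcal O}(\sqrt{dT\log|\mathcal S|})$ with high probability against adaptive environments, which is minimax optimal up to logarithmic factors. Its amortized time per round is $\tilde{\mathcal O}(d+|C|\sqrt{d\log|\mathcal S|/T})$, for every horizon $T$. Thus the number of passes over the circuit during the whole game is of the order of the regret bound. The analysis rests on an exploration bonus that is additive over the edges of the circuit, and on an exponential moment inequality for decomposable circuits.

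## 1. Introduction

Many repeated decision tasks, such as routing, planning and product configuration, have a fixed set of constraints and a changing objective. Koriche (2018) proposed to compile the constraints once into a `dDNNF` circuit, and to run prediction strategies on the result. That study assumes that the whole loss vector is revealed after each round. It leaves open the *bandit* case, where only the cost of the chosen solution is revealed.

Formally, in round $t$ the learner chooses $s_t\in\mathcal S\subseteq\{0,1\}^d$. At the same time, the environment chooses $\ell_t\in\mathbb R^d$ with $|\langle\ell_t,s\rangle|\le1$ for all $s\in\mathcal S$. The learner then observes $y_t=\langle\ell_t,s_t\rangle$ and nothing else. The environment is *adaptive*: $\ell_t$ may depend on everything that happened before round $t$, including the learner's random draws.

We evaluate a strategy by its running time and by its *realized regret*

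$$R_T=\sum_{t=1}^T\langle\ell_t,s_t\rangle-\min_{s\in\mathcal S}\sum_{t=1}^T\langle\ell_t,s\rangle ,$$

which should be small with probability at least $1-\delta$. This is more demanding than a bound on *pseudo-regret*, where the comparator is fixed before the game. Running times count unit-cost operations on real numbers. The notation $\tilde{\mathcal O}$ hides powers of $\log(|C|T/\delta)$, and $\log$ is in base 2.

**Related Work.** Exponential weights with a suitable exploration distribution have pseudo-regret $\mathcal O(\sqrt{dT\log|\mathcal S|})$ (Cesa-Bianchi & Lugosi, 2012; Bubeck et al., 2012). Zimmert & Lattimore (2022) obtained this rate with high probability by giving each solution a bonus. The bonus is quadratic in the solution, so it does not factor over a circuit, and their strategy enumerates $\mathcal S$. Their polynomial-time strategy has regret $\tilde{\mathcal O}(d^2\sqrt T)$. The efficient methods of Hazan & Karnin (2016) and Wei (2026) have a better dependence on $d$, but bound pseudo-regret.

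Three earlier results exploit the representation of $\mathcal S$. Sakaue et al. (2018) run exponential weights on decision diagrams, with high-probability regret of order $T^{2/3}$. Maiti et al. (2025) obtain $\sqrt T$ regret for paths in a DAG. Applied to a decision diagram, their bound has the diagram size in place of $d$, and this size can be far larger. Bacchiocchi et al. (2026) remove that loss when $\mathcal S$ is the family of all $m$-subsets, and they prove a matching lower bound.

| Strategy | Decision set | High-probability regret | Time per round |
|---|---|---|---|
| Zimmert & Lattimore | finite | $\sqrt{dT\log\lvert\mathcal S\rvert}$ | at least $\lvert\mathcal S\rvert$ |
| Zimmert & Lattimore | convex | $d^2\sqrt T$ | polynomial |
| Sakaue et al. | decision diagram | order $T^{2/3}$ | $d\lvert C\rvert$ and a matrix inversion |
| Maiti et al. | decision diagram | $\sqrt{\lvert C\rvert T\log\lvert\mathcal S\rvert}$ | polynomial |
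| Bacchiocchi et al. | $m$-subsets | $\sqrt{dT\log\lvert\mathcal S\rvert}$ | polynomial |
| **Theorem 2** | smooth `dDNNF` | $\sqrt{dT\log\lvert\mathcal S\rvert}$ | $d+\lvert C\rvert\sqrt{d\log\lvert\mathcal S\rvert/T}$ |

*Table 1: Bandit strategies against adaptive environments, up to logarithmic factors.*

**Our Results.** We show that every smooth `dDNNF` circuit supports the regret of the enumerative strategy, up to logarithmic factors. If $\varepsilon$ denotes the resulting bound on the average regret, a round costs only $\tilde{\mathcal O}(d+\varepsilon|C|)$ amortized operations. No conditioning assumption, precomputed exploration basis or minimal horizon is needed. There are three ingredients.

1. *An additive bonus.* A centered solution is a sum of martingale increments, one for each or-edge that it uses. We give each edge a bonus proportional to the leverage score of its increment. Along a sampled solution these scores sum to at most $d$ on average, whatever the size of $C$.
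2. *A moment inequality.* Small variance at every node of a decomposable circuit implies small exponential moments, with a loss of $\log d$ whatever the depth. So it suffices to explore $\mathcal O(|C|)$ local variations of the current distribution, rather than all of $\mathcal S$.
3. *A correction for stale weights.* The weights on the circuit are rarely updated. Between updates, the learner draws two solutions and favors the one that currently looks better. The gain from this choice cancels the cost of the delay.

Local bonuses and edge-by-edge concentration were used by Luo et al. (2021), Lancewicki & Mansour (2025) and Maiti et al. (2025). The difference here is that a single $d\times d$ covariance matrix pays for all edges at once. The fact that linear bandits tolerate a delay of $d$ rounds is due to Ito et al. (2020). Other borrowed tools are credited where they appear.

## 2. Second-Order Inference via Compilation

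A *circuit* $C$ is a rooted DAG with $|C|$ edges. Its leaves are labeled by a coordinate in $\{1,\dots,d\}$ or by the constant 1. Its internal nodes are binary and-nodes, or or-nodes of any fan-in. Let $var(c)$ be the set of coordinates below node $c$. All our circuits are *decomposable*: the children of an and-node have disjoint sets of coordinates.

After a linear-time simplification, $var(c)\neq\varnothing$ for every internal node and every child of an and-node. We also assume that $d\ge2$ and that every coordinate occurs, so $d=\mathcal O(|C|)$.

A *certificate* $u$ of a node $c$ is obtained by descending from $c$, keeping both children of each and-node and one outgoing edge of each or-node. By decomposability, $u$ visits no internal node twice and has fewer than $d$ and-nodes. Let $s(u)\in\{0,1\}^d$ indicate the coordinates that it reaches. For a function $f$ on or-edges, put $f(u)=\sum_{e\in u}f(e)$.

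The circuit *generates* the set $\mathcal S$ of all $s(u)$, where $u$ is a certificate of the root. Its *length* $k$ is the largest number of or-edges in such a certificate. We assume $|\mathcal S|\ge2$, and let $H$ be the linear span of the differences of elements of $\mathcal S$.

A smooth `DNNF` circuit over $n$ attributes generates its set of models, with the $d=2n$ literals as coordinates. If the circuit is also deterministic, each model has exactly one certificate (see Darwiche & Marquis, 2002, for these languages). As in Koriche (2018), sizes refer to smooth circuits. Generic smoothing can cost a factor $n$ (see Shih et al., 2019). Zero-suppressed decision diagrams fit our definition without smoothing.

### 2.1. Increments and Probes

A *policy* $\pi$ assigns a positive probability distribution to the outgoing edges of each or-node. It induces a law $P_c(u)=\prod_{e\in u}\pi(e)$ on the certificates of $c$, with expectation $\mathbb E_c$. Let $\mu(c)$ and $\Sigma(c)$ be the mean and covariance of $s(u)$ under $P_c$. At the root we write $P$, $\mu$ and $\Sigma$. The *increment* of an or-edge $e=(c,c')$ is $\Delta_e=\mu(c')-\mu(c)$.

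**Proposition 1.** For every node $c$ and every certificate $u$ of $c$,

$$s(u)-\mu(c)=\sum_{e\in u}\Delta_e .$$

Moreover, $\Sigma(c)=\mathbb E_c\sum_{e\in u}\Delta_e\Delta_e^\top$.

*Proof.* Use induction from the leaves. At an and-node, $s(u)$ is a sum of two independent vectors, so means and covariances add. At an or-node, the first identity follows from the definition of $\Delta_e$. The second follows from the law of total covariance, $\Sigma(c)=\sum_{e=(c,c')}\pi(e)(\Delta_e\Delta_e^\top+\Sigma(c'))$. ☐

A *probe* $a$ is a rule for drawing a pair $(s^+,s^-)\in\mathcal S^2$. We write $D=s^+-s^-$ and $A_a=\mathbb E[DD^\top]$. There are at most $|C|+1$ probes, of two kinds.

- Probe 0 draws two independent solutions from $P$. Thus $A_0=2\Sigma$.
- The probe of an or-edge $e=(c,c')$ first builds a certificate of the root passing through $c$. It then replaces the part below $c$ in two independent ways. For $s^+$ it takes $e$ followed by a draw from $P_{c'}$, and for $s^-$ it takes a draw from $P_c$. Thus $A_e=\Delta_e\Delta_e^\top+\Sigma(c')+\Sigma(c)$.

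With one parent pointer per node and alias tables for sampling, built in $\mathcal O(|C|)$ time, each probe runs in $\mathcal O(d+k)$ time. All vectors $D$ and $\Delta_e$ lie in $H$, and $A_0$ has range $H$. We also have the following domination property:

$$\text{each }\Delta_e\Delta_e^\top\text{ and each }\Sigma(c)\text{ is }\preceq A_a\text{ for some probe }a.\tag{1}$$

This is immediate for increments, for the root, and for children of or-nodes. It extends to children of and-nodes, whose covariance is at most that of their parent.

### 2.2. Inversion and Exploration

For a distribution $\nu$ on probes, let $M(\nu)=\sum_a\nu(a)A_a$. We write $M^+$ for the pseudo-inverse, and $\|z\|_M^2=z^\top Mz$. The next result combines the recurrence of Lanczos (1950) with random diagonal scaling, in the spirit of Wiedemann (1986).

**Proposition 2.** Suppose that $M=M(\nu)$ has range $H$. With probability one, $\mathcal O(d|C|)$ operations suffice to compute all values $\|\Delta_e\|_{M^+}^2$ and $\operatorname{tr}(M^+A_a)$. Afterwards, for any $v\in H$, one can compute $M^+v$ in $\mathcal O(d^2)$ operations, up to a component orthogonal to $H$.

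*Proof.* By Proposition 1, $M=\sum_ef(e)\Delta_e\Delta_e^\top$, where the weights $f(e)$ come from one top-down pass. The linear map $z\mapsto(\langle z,\Delta_e\rangle)_e$ takes one bottom-up pass, and its transpose takes the same pass in reverse. So multiplying by $M$ costs $\mathcal O(|C|)$.

Let $r=\dim H$. Put $N=\Gamma M\Gamma$, where $\Gamma$ is diagonal with independent uniform entries in $[1,2]$. We claim that the $r$ nonzero eigenvalues of $N$ are almost surely distinct. The discriminant of $\det(xI-N)/x^{d-r}$ is a polynomial in $\Gamma$, so it suffices to find one diagonal $\Gamma$ where it is nonzero. Choose a positive definite $r\times r$ principal submatrix of $M$. Give $\Gamma$ the entries $1,\tau,\dots,\tau^{r-1}$ on its indices, and 0 elsewhere. By the Courant–Fischer theorem, the $i$th eigenvalue is within a factor independent of $\tau$ of $\tau^{2(i-1)}$. These eigenvalues are distinct for small $\tau>0$, which proves the claim.

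For a Gaussian vector $z$, the sequence $Nz,\dots,N^rz$ is therefore almost surely a basis of the range of $N$. On this range, $N$ is self-adjoint for the inner product $x^\top Ny$. Hence the three-term Lanczos recurrence yields an orthonormal basis $p_1,\dots,p_r$, using $\mathcal O(1)$ multiplications by $N$ per vector.

Put $q_i=\Gamma p_i$. The vectors $M^{1/2}q_i$ form an orthonormal basis of $H$, so

$$v^\top M^+v'=\sum_{i=1}^r\langle q_i,v\rangle\langle q_i,v'\rangle\qquad(v,v'\in H).$$

This gives the last assertion. It also gives all values $\|\Delta_e\|^2_{M^+}$ in $r$ passes. By Proposition 1, one more pass gives all values $\operatorname{tr}(M^+\Sigma(c))$, and hence all $\operatorname{tr}(M^+A_a)$. ☐

Our strategy uses $M^+v$ only in inner products with vectors of $H$, so the orthogonal component is harmless. To choose an exploration distribution, we apply the iteration and averaging argument of Cohen et al. (2019) to the probe matrices.

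**Proposition 3.** In $\mathcal O(d|C|\log|C|)$ operations, one can find $\nu^\circ$ such that $M(\nu^\circ)$ has range $H$ and $\operatorname{tr}(M(\nu^\circ)^+A_a)\le2d$ for every probe $a$.

*Proof.* Let $m$ be the number of probes, $J=\lceil\log m\rceil$, and $\tau_a(\nu)=\operatorname{tr}(M(\nu)^+A_a)$. Start with the uniform distribution $\nu_1$, and set $\nu_{j+1}(a)=\nu_j(a)\tau_a(\nu_j)/r$. Probes with $A_a\neq0$ keep positive weight, so the range stays $H$. The weights sum to one because $\operatorname{tr}(M^+M)=r$. By telescoping,

$$\prod_{j\le J}\tau_a(\nu_j)=r^Jm\,\nu_{J+1}(a)\le(2r)^J .$$

For nonzero $v\in H$, the function $1/(v^\top M^+v)=\min\{z^\top Mz:\langle z,v\rangle=1\}$ is concave in $M$. So $v^\top M^+v$ is log-convex. When $A_a\ne0$, the function $\tau_a$ is a sum of such functions, and is log-convex too. The average $\nu^\circ$ of $\nu_1,\dots,\nu_J$ therefore satisfies $\tau_a(\nu^\circ)\le2r$. The running time follows from Proposition 2. ☐

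### 2.3. Decomposability and Concentration

Proposition 3 controls second moments. The following inequality upgrades this control to exponential moments. It is a circuit analogue of the lemma of Khas'minskii (1959) for Markov processes. Set

$$\alpha=\frac1{8\log d},\qquad\|z\|_*=\max_a\|z\|_{A_a}.$$

**Proposition 4.** Let $z\in\mathbb R^d$, let $R\succeq0$, and put $Q=4zz^\top+2R$ and $\beta(e)=\|\Delta_e\|_R^2$. If $\operatorname{tr}(QA_a)\le\alpha$ for every probe $a$, then for every node $c$,

$$\mathbb E_c\exp\big(\langle z,s(u)-\mu(c)\rangle+\beta(u)\big)\le1+\operatorname{tr}(Q\Sigma(c)).\tag{2}$$

Consequently, if $\|z\|_*\le\sqrt\alpha/2$ and $D$ comes from a probe drawn from any distribution $\nu$, then

$$\mathbb E\cosh\langle z,D\rangle\le1+8\|z\|^2_{M(\nu)}.\tag{3}$$

*Proof.* Put $q(e)=\|\Delta_e\|_Q^2$ and $V(c)=\mathbb E_c\,q(u)=\operatorname{tr}(Q\Sigma(c))$. By (1), all these numbers are at most $\alpha\le1/8$. Let $W(c)=\mathbb E_c\,e^{q(u)}$. We first prove by induction that

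$$W(c)\le1+\rho(c)V(c),\qquad\text{where }\rho(c)=\tfrac32+4\alpha\log\max(1,|var(c)|)\le2 .$$

This is trivial at leaves. Note that $\rho$ never increases from a node to its child.

At an and-node, name the children so that $|var(c_r)|\le|var(c)|/2$. This is possible by decomposability, and gives $\rho(c_r)+4\alpha\le\rho(c)$. Since $\rho(c_l)\rho(c_r)V(c_l)\le4\alpha$,

$$W(c)=W(c_l)W(c_r)\le1+\rho(c_l)V(c_l)+(\rho(c_r)+4\alpha)V(c_r)\le1+\rho(c)V(c).$$

At an or-node, each edge $e=(c,c')$ satisfies

$$e^{q(e)}W(c')\le W(c')+(1+\alpha)q(e)(1+2\alpha)\le1+\rho(c)\big(V(c')+q(e)\big),$$

because $(1+\alpha)(1+2\alpha)\le3/2$. Averaging under $\pi$ completes the induction.

Now let $f(e)=\langle z,\Delta_e\rangle$. Since $|2f(e)|\le\sqrt\alpha<1/2$, we have $e^{2f(e)-4f(e)^2}\le1+2f(e)$. Since $f$ has mean zero at each or-node, another induction gives $\mathbb E_c\prod_{e\in u}(1+2f(e))=1$. On each edge, write $f+\beta=(f-2f^2)+q/2$. By the Cauchy–Schwarz inequality, the left side of (2) is at most $\sqrt{W(c)}\le1+V(c)$.

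For (3), apply (2) with $R=0$ to $z$ and to $-z$. For the probe of $e=(c,c')$, independence gives

$$\mathbb E\cosh\langle z,D\rangle\le\cosh(f(e))\exp\big(4\|z\|^2_{\Sigma(c')+\Sigma(c)}\big)\le\exp(4\|z\|_{A_e}^2)\le1+8\|z\|_{A_e}^2 .$$

Probe 0 is handled in the same way, without the factor $\cosh(f(e))$. Averaging over $\nu$ gives (3). ☐

### 2.4. Determinism and Length

Our regret bound will depend on the length $k$. We now show that the length can be made logarithmic in the number of certificates, which is $|\mathcal S|$ for a smooth `dDNNF` circuit. Maiti et al. (2025) prove such a statement for paths in a DAG. We adapt their heavy-edge argument to circuits.

**Proposition 5.** Suppose that the root of $C$ has $N$ certificates. In $\mathcal O(|C|\log|C|)$ operations, one can build a decomposable circuit that generates the same set, and has size $\mathcal O(|C|\log|C|)$ and length $\mathcal O(\log N\log|C|)$.

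*Proof.* First make all or-nodes binary. Let $N(c)$ count the certificates of $c$. Call $c$ *rigid* if $N(c)=1$; no or-node lies below a rigid node. Call an and-node a *fork* if neither child is rigid. Write each node in the form $c=E_c\vee(G_c\wedge\mathrm{next}(c))$, as follows.

- For an or-node, $\mathrm{next}(c)$ is a child with the most certificates, $E_c$ is the other (*light*) child, and $G_c=1$.
- For an and-node with exactly one rigid child, $G_c$ is that child, $\mathrm{next}(c)$ is the other, and $E_c=0$.
- For a rigid node or a fork, $E_c=\mathrm{next}(c)=c$ and $G_c=0$.

Start from $E^0_c=E_c$ and $G^0_c=G_c$. With $c'=\mathrm{next}^{2^j}(c)$, define

$$E^{j+1}_c=E^j_c\vee(G^j_c\wedge E^j_{c'}),\qquad G^{j+1}_c=G^j_c\wedge G^j_{c'},$$

and propagate the constant 0. Stop at $J=\lceil\log(|C|+1)\rceil$.

A certificate of $c$ follows $\mathrm{next}$ until it reaches an *exit*, which is a light child, a rigid node or a fork. The node $E^J_c$ offers the same exits, each joined with the same rigid nodes. So it generates the same vectors as $c$.

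Replace the root, each light child and each child of a fork by its version $E^J$. Light children and children of forks are proper descendants of the nodes that use them, so no cycle arises. Decomposability holds because a nonzero $G^j_c$ uses no coordinate of $var(c')$, while $E^j_{c'}$ and $G^j_{c'}$ use only such coordinates. The size is $\mathcal O(J|C|)$.

It remains to bound the length. A certificate of $E_c^J$ uses at most $J$ or-edges before its exit. We claim that it uses at most $J(2\log N(c)-1)$ in total when $c$ is not rigid. If the exit is rigid, this holds because $N(c)\ge2$. If it is a non-rigid light child, that child has at most $N(c)/2$ certificates, and induction applies. If it is a fork, its children satisfy $N(c_l)N(c_r)\le N(c)$, and induction applies to both. ☐

## 3. Bandit Prediction via Compilation

### 3.1. Probing Expanded Hedge

Our strategy, called PEH, is a bandit version of Expanded Hedge (Takimoto & Warmuth, 2003; Koolen et al., 2010). Let

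$$\Lambda=\ln\frac{12|C|T}{\delta},\qquad\eta=\sqrt{\frac{k}{dT\log d}},\qquad\varepsilon=\Lambda\sqrt{\frac{kd\log d}{T}},\qquad\gamma=\kappa\varepsilon,$$

where $\kappa=2^{17}$. Constants are not optimized. If $\gamma>1/2$, the strategy plays one fixed solution, and its regret is at most $2T=\mathcal O(\varepsilon T)$. Assume from now on that $\gamma\le1/2$, and set

$$K=\frac{2d}{\gamma},\qquad B=d\left\lfloor\frac{\sqrt\alpha}{\kappa\eta d}\right\rfloor .$$

Since $\Lambda\ge2$, we have $\kappa\eta d=\gamma/(\Lambda\log d)\le\sqrt\alpha$. Hence $B\ge d$, and

$$\eta K\Lambda=\frac{16\alpha}{\kappa},\qquad\frac{\sqrt\alpha}{2\kappa}\le\eta B\le\frac{\sqrt\alpha}{\kappa}.\tag{4}$$

The game is divided into *epochs* of $B$ rounds, and each epoch into *blocks* of $d$ rounds. The policy changes once per epoch. Let

$$\psi(x)=\tfrac12x^2-\tfrac12\big(|x|-\tfrac12\big)_+^2$$

be the Huber function. Its derivative $\psi'$ clips its argument to $[-\frac12,\frac12]$.

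> **Algorithm 1** PEH
>
> Let $\pi$ be uniform at each or-node. For each epoch:
>
> 1. Compute $\nu^\circ$ for $\pi$ by Proposition 3. Let $\nu$ use probe 0 with probability $1-\gamma$, and a probe from $\nu^\circ$ otherwise.
> 2. Set $M=M(\nu)$, $\ \beta(e)=256\eta^2B\|\Delta_e\|^2_{M^+}$, and $w=0$.
> 3. For each block $I$ of the epoch:
>    - In each round $t\in I$, draw $(s^+,s^-)$ using $\nu$, and set $\theta=\psi'(\langle w,D\rangle)$. Draw $\sigma\in\{+1,-1\}$ with mean $\theta$, and play $s^\sigma$. Observe $y_t$, and set $g_t=2\sigma y_tD/(1+\sigma\theta)$.
>    - After the block, set $\hat L_I=M^+\sum_{t\in I}g_t$ and $w\leftarrow w-32\eta\hat L_I$.
> 4. Let $\hat L$ be the sum of the $\hat L_I$ over the epoch. Replace $\pi$ by the policy whose law is proportional to $P(u)\exp\big(-\eta\langle\hat L,s(u)-\mu\rangle+\beta(u)\big)$.

Step 4 is one pass of weight pushing. By Proposition 1, its exponent is $\phi(u)$, where $\phi(e)=-\eta\langle\hat L,\Delta_e\rangle+\beta(e)$. We compute $Z(c)=\mathbb E_c\,e^{\phi(u)}$ bottom-up, and give the edge $e=(c,c')$ the probability $\pi(e)e^{\phi(e)}Z(c')/Z(c)$.

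### 3.2. Regret and Running Time

A final incomplete epoch adds at most $2B\le1/\eta$ to the regret, so all sums below range over complete epochs. We write $\mathbb E_t$ for expectation given the past and $\ell_t$. The symbols $M$, $\mu$, $\Delta_e$, $\beta$ and $\|\cdot\|_*$ refer to the current epoch, with an index $j$ when needed.

Since $M\succeq\gamma M(\nu^\circ)$ and $M\succeq2(1-\gamma)\Sigma$, we have

$$\operatorname{tr}(M^+A_a)\le K,\qquad\|z\|_M\le\|z\|_*\le\sqrt K\|z\|_M,\qquad\Sigma\preceq M.\tag{5}$$

Given the pair $(s^+,s^-)$, the mean of $g_t$ is $\langle\ell_t,D\rangle D$. Hence $\mathbb E_t\,g_t=M\ell_t$. Also, $g_t=\omega D$ for a scalar with $|\omega|\le4$.

Put $\hat\ell_t=M^+g_t$ and $\xi_t=\hat\ell_t-\ell_t$. For a block or an epoch $I$, let $L_I$, $\hat L_I$ and $\xi_I$ be the sums of $\ell_t$, $\hat\ell_t$ and $\xi_t$ over $I$. Finally, let $\lambda=\frac18\sqrt{\alpha/K}$. By (4), $\eta\le\eta\sqrt K\le\lambda$.

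**Lemma 1.** Let each $v_t\in H$ be determined before round $t$, with $\|v_t\|_{M^+}\le\lambda$. With probability at least $1-e^{-\Lambda}$,

$$\sum_t\langle v_t,\xi_t\rangle\le256\sum_t\|v_t\|^2_{M^+}+\Lambda .$$

*Proof.* Let $z=4M^+v_t$. Then $|\langle v_t,\hat\ell_t\rangle|\le|\langle z,D\rangle|$, and $\|z\|_*\le\sqrt\alpha/2$ by (5). Using $e^x\le1+x+2(\cosh x-1)$ and (3),

$$\mathbb E_t\,e^{\langle v_t,\hat\ell_t\rangle}\le1+\langle v_t,\ell_t\rangle+16\|z\|_M^2\le\exp\big(\langle v_t,\ell_t\rangle+256\|v_t\|_{M^+}^2\big).$$

So the exponential of $\sum_t(\langle v_t,\xi_t\rangle-256\|v_t\|_{M^+}^2)$ is a supermartingale. Markov's inequality concludes. ☐

To analyze the choice of $\sigma$, define for each epoch the potential $\Psi(w)=\mathbb E\,\psi(\langle w,D\rangle)$, where $D$ is a fresh draw using $\nu$. Let $h_t=\nabla\Psi(w)=\mathbb E_t[\theta D]\in H$, evaluated at the vector $w$ used in round $t$. Since $|\theta|\le\frac12$, we have $\langle h_t,z\rangle\le\frac12\|z\|_M$ for all $z$. Thus $\|h_t\|_{M^+}\le\frac12$.

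**Lemma 2.** With probability at least $1-\delta$, all of the following hold.

(a) For every or-edge $e$, $\ \sum_j\big(\eta\langle\xi_j,\Delta_{j,e}\rangle-\beta_j(e)\big)\le\Lambda$, where $j$ ranges over epochs.

(b) For every block and every epoch $I$, $\ 320\eta\|\hat L_I\|_*\le\sqrt\alpha/2$.

(c) $\sum_{\text{blocks }I}\eta^2\|\hat L_I\|_M^2\le80\eta^2dT+\Lambda$.

(d) $\sum_ty_t\le\sum_t\big(\langle\ell_t,\mu\rangle+\frac12\langle\hat\ell_t,h_t\rangle\big)+2\gamma T+33\eta T+2\Lambda/\eta$.

*Proof.* (a) Apply Lemma 1 with $v_t=\eta\Delta_{j,e}$ during epoch $j$. This is allowed because $\|\Delta_e\|_{M^+}^2\le K$.

(b) Fix $I$ and a probe $a$. Diagonalizing $(M^+)^{1/2}A_a(M^+)^{1/2}$ on $H$ gives $A_a=\sum_{i\le r}\omega_iv_iv_i^\top$, with $v_i\in H$, $\|v_i\|_{M^+}=1$, $\omega_i\ge0$ and $\sum_i\omega_i\le K$. These vectors are fixed at the start of the epoch. Apply Lemma 1 with $\pm\lambda v_i$ during $I$ and 0 elsewhere. This gives $|\langle v_i,\xi_I\rangle|\le\Lambda/\lambda+256B\lambda$. When these bounds hold for all $a$ and $i$, (4) yields

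$$\eta\|\xi_I\|_*\le\frac{8\eta K\Lambda}{\sqrt\alpha}+32\eta B\sqrt\alpha\le\frac{160\sqrt\alpha}{\kappa}.$$

Since $|\langle\ell_t,D\rangle|\le2$, we also have $\eta\|L_I\|_*\le2\eta B\le2\sqrt\alpha/\kappa$. The claim follows from $\kappa\ge640\cdot162$.

(c) The projections of the $\xi_t$ on $H$ are martingale differences, and $\mathbb E_t\|\xi_t\|_M^2\le16\operatorname{tr}(M^+M)\le16d$. Moreover, $\|L_I\|_M\le2d$ for a block $I$. Given the history before the block, it follows that

$$\mathbb E\|\hat L_I\|_M^2\le2(2d)^2+2\cdot16d^2=40d^2 .$$

Let $Y_I=\min(1,\eta^2\|\hat L_I\|_M^2)$. Conditionally, $\mathbb E\,e^{Y_I}\le1+2\,\mathbb E\,Y_I\le\exp(80\eta^2d^2)$. So $\sum_IY_I\le80\eta^2dT+\Lambda$, except with probability $e^{-\Lambda}$. Under (b), no $Y_I$ is truncated.

(d) Write $s^\sigma=\frac12(s^++s^-)+\frac12\sigma D$. Under probe 0, the first term has mean $\mu$. Therefore

$$\mathbb E_t\,y_t\le\langle\ell_t,\mu\rangle+2\gamma+\tfrac12\langle\ell_t,h_t\rangle .$$

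By Hoeffding's lemma, $\sum_t(y_t-\mathbb E_t\,y_t)\le\eta T/2+\Lambda/\eta$. By Lemma 1 with $v_t=-\eta h_t$, we have $-\sum_t\langle\xi_t,h_t\rangle\le64\eta T+\Lambda/\eta$. Each bound fails with probability at most $e^{-\Lambda}$, and together they give (d).

There are at most $2T/d$ blocks and epochs. So we used at most $|C|+4T(|C|+1)+3\le12|C|T$ events, each failing with probability at most $e^{-\Lambda}$. ☐

The next two lemmas are deterministic consequences of Lemma 2. The first bounds the regret of the slowly changing policy. Its last term is the cost of updating only once per epoch.

**Lemma 3.** Under (a) and (b), every $s\in\mathcal S$ satisfies

$$\sum_j\langle L_j,\mu_j-s\rangle\le\frac{2k\Lambda}{\eta}+512\eta dT+4\eta\sum_j\|\hat L_j\|^2_{M_j}.$$

*Proof.* Let $Z_j$ be the normalizing constant in Step 4 of epoch $j$. Apply Proposition 4 with $z=-\eta\hat L_j$ and $R=256\eta^2BM_j^+$. Its hypothesis holds, because (b), (4) and (5) give

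$$\operatorname{tr}(QA_a)\le4\eta^2\|\hat L_j\|_*^2+512(\eta B)(\eta K)\le\alpha .$$

Using $\Sigma_j\preceq M_j$, we obtain $\ln Z_j\le4\eta^2\|\hat L_j\|_{M_j}^2+512\eta^2Bd$.

Let $u$ be a certificate of $s$. Its initial probability is at least $|C|^{-k}\ge e^{-k\Lambda}$, and its final probability is at most 1. Hence

$$\sum_j\big(\eta\langle\hat L_j,\mu_j-s\rangle+\beta_j(u)\big)\le k\Lambda+\sum_j\ln Z_j .$$

Substitute $\hat L_j=L_j+\xi_j$ and $s-\mu_j=\sum_{e\in u}\Delta_{j,e}$. This gives

$$\eta\sum_j\langle L_j,\mu_j-s\rangle\le k\Lambda+\sum_j\ln Z_j+\sum_{e\in u}\sum_j\big(\eta\langle\xi_j,\Delta_{j,e}\rangle-\beta_j(e)\big).$$

By (a), the last sum is at most $k\Lambda$. ☐

The second lemma shows that choosing between two samples recovers this cost.

**Lemma 4.** Under (b), every epoch $j$ satisfies

$$\frac12\sum_{t\in j}\langle\hat\ell_t,h_t\rangle\le-4\eta\|\hat L_j\|_{M}^2+8\eta\sum_{\text{blocks }I\subseteq j}\|\hat L_I\|_{M}^2 .$$

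*Proof.* Since $\psi'$ is 1-Lipschitz,

$$\Psi(w')\le\Psi(w)+\langle\nabla\Psi(w),w'-w\rangle+\tfrac12\|w'-w\|_M^2 .$$

Apply this to each update $w'=w-32\eta\hat L_I$. The epoch starts at $w=0$, where $\Psi=0$, and ends at $\bar w=-32\eta\hat L_j$. Summing over its blocks,

$$\sum_{t\in j}\langle\hat\ell_t,h_t\rangle\le-\frac{\Psi(\bar w)}{32\eta}+16\eta\sum_I\|\hat L_I\|_M^2 .\tag{6}$$

We now bound $\Psi(\bar w)$ from below. From $(|x|-\frac12)_+\le x^2/2$ we get $\psi(x)\ge x^2/2-x^4/8$. By (b), inequality (3) applies to $z=10\bar w$. Since $x^4\le24(\cosh x-1)$,

$$\mathbb E\langle\bar w,D\rangle^4\le\frac{24\cdot800}{10^4}\|\bar w\|_M^2\le2\|\bar w\|_M^2 .$$

Thus $\Psi(\bar w)\ge\frac14\|\bar w\|_M^2=256\eta^2\|\hat L_j\|_M^2$. Insert this in (6) and divide by two. ☐

**Theorem 1.** Let $\mathcal S\subseteq\{0,1\}^d$ be generated by a decomposable circuit $C$ of length $k$. For any horizon $T$ and any $\delta\in(0,1)$, put

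$$\varepsilon=\sqrt{\frac{kd\log d}{T}}\;\ln\frac{12|C|T}{\delta}.$$

Against every adaptive environment, PEH has regret $R_T=\mathcal O(\varepsilon T)$ with probability at least $1-\delta$. It uses $\mathcal O(d+k+\varepsilon|C|)$ amortized operations per round, and stores $\mathcal O(|C|+d^2)$ numbers.

*Proof.* The case $\gamma>1/2$ is immediate. Otherwise, work on the event of Lemma 2, and insert Lemmas 3 and 4 in (d). The terms $4\eta\|\hat L_j\|^2_{M_j}$ cancel. Using (c) for the block terms, and adding the incomplete epoch, we get

$$R_T\le\frac{(2k+11)\Lambda}{\eta}+1152\eta dT+33\eta T+2\gamma T .$$

Since $k\Lambda/\eta=\varepsilon T$, $\ \eta d\le\varepsilon$ and $\gamma=\kappa\varepsilon$, this is $\mathcal O(\varepsilon T)$.

Each round costs $\mathcal O(d+k)$, and each block of $d$ rounds costs a further $\mathcal O(d^2)$. Each epoch costs $\mathcal O(d|C|\log|C|)$ by Propositions 2 and 3. As $B\le1/\eta\le T$, the number of epochs is at most $2T/B$, which is $\mathcal O(\eta T\sqrt{\log d})$ by (4). Since $\varepsilon=\eta d\Lambda\log d$, all epochs together cost $\mathcal O(\varepsilon T|C|)$.

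The strategy stores the vectors $q_i$ of Proposition 2, a constant number of other vectors, and a constant number of scalars per edge. ☐

### 3.3. Deterministic and Nondeterministic Circuits

**Theorem 2.** Let $\mathcal S$ be represented by a smooth `dDNNF` circuit $C$, or more generally by a decomposable circuit with one certificate per solution. For every $T$ and $\delta$, there is a bandit strategy that, against every adaptive environment, achieves

$$R_T=\mathcal O\Big(\sqrt{dT\log|\mathcal S|}\;\log^2\frac{|C|T}{\delta}\Big)$$

with probability at least $1-\delta$. Its total running time, including all preparation of $C$, is

$$\tilde{\mathcal O}\big(dT+|C|\sqrt{dT\log|\mathcal S|}\big).$$

*Proof.* Apply Proposition 5 with $N=|\mathcal S|$, and run PEH on the resulting circuit. Both bounds follow from Theorem 1, using $\log d=\mathcal O(\log|C|)$ and $\log|\mathcal S|\le d$. ☐

This regret cannot be improved in general, except for logarithmic factors. The $m$-subsets of $d$ items have a circuit of size $\mathcal O(md)$ with one certificate per solution. For these sets, Bacchiocchi et al. (2026) show that, for small $\delta$ and large $T$, every strategy has regret $\Omega(\sqrt{dT\log(|\mathcal S|/\delta)})$ with probability at least $\delta$ against some adaptive environment.

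In the normalization of Koriche (2018), $\ell_t\in[0,1]^d$ and $\|s\|_1=d/2$. After rescaling, Theorem 2 gives regret $\tilde{\mathcal O}(d^{3/2}\sqrt{T\log|\mathcal S|})$, which is at most $\tilde{\mathcal O}(d^2\sqrt T)$.

Determinism was used only to bound the length. In an arbitrary smooth `DNNF` circuit, we may connect each or-node directly to the and-nodes and leaves that it reaches through or-edges. The new circuit has size $\mathcal O(|C|^2)$. Its length is below $2d$, since a certificate has fewer than $2d$ and-nodes and leaves. Theorem 1 then gives regret $\tilde{\mathcal O}(d\sqrt T)$ in $\tilde{\mathcal O}(d+d|C|^2/\sqrt T)$ amortized time per round, although model counting is #P-hard for this language.

## 4. Conclusions

Compiling a decision set into `dDNNF` makes its bandit game tractable at nearly the minimax rate, even against adaptive environments. The size of the circuit enters the regret only through logarithms. Apart from $\tilde{\mathcal O}(d)$ work per round, the whole game needs $\tilde{\mathcal O}(\sqrt{dT\log|\mathcal S|})$ passes over the circuit.

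Two limitations remain. First, Proposition 2 assumes exact arithmetic, and the Lanczos recurrence is sensitive to rounding. One can instead form $M$ with $d$ multiplications and factor it directly. This replaces $|C|$ by $|C|+d^2$ in the running time of Theorem 1; we have not analyzed the bit complexity of either version. Second, our constants are large, and our logarithmic factors exceed those known for $m$-subsets. Reducing them, and deciding whether fewer passes suffice, are natural next steps.
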